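# One Graph Is Enough: The Minimax Rate of Invariant Learning on Graphs without Environment Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

Node-level Out-Of-Distribution (OOD) methods usually train on one graph with no environment labels. For independent samples, invariant learning is known to be impossible in this setting. We show that message passing removes the obstruction, and we determine the statistical cost. In our Structural Causal Model (SCM), causal and spurious features are mixed by an unknown nonlinear map, the causal features form a Markov random field, labels aggregate them over a neighborhood, and spurious features are generated from the labels by an unrestricted channel. Let $n$ count the nodes whose receptive field contains two non-adjacent nodes. The invariant predictor is identifiable if and only if $n\ge1$, even with a single environment and with no faithfulness or genericity assumption. For hypothesis classes of size $M$ and every bounded-degree graph, the minimax OOD excess risk is of order $\min\{1,(\log M/n)^{1/3}\}$. The rate is attained by Swap-And-Smooth (SAS), which exchanges the features of nodes with matching label neighborhoods and then smooths the predictors that pass this test.

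## 1 Introduction

Invariant learning seeks predictors that use only the causes of the label. IRM (Arjovsky et al., 2019) and VREx (Krueger et al., 2021) look for these causes by comparing environments. Node classification rarely offers such a comparison, since the data form one graph and the environments are not recorded.

Wang et al. (2024) study this setting with an SCM in which labels aggregate causal features and spurious features aggregate labels. They argue that message passing makes IRM and VREx fail, and they propose the class-conditional objective CIA. Its variant CIA-LRA uses neighboring label distributions in place of environment labels. However, their identification theorem needs environment labels, and their bound for CIA-LRA contains shift terms that do not shrink as the graph grows. There is also reason to doubt that a stronger guarantee exists: without environment labels, causal and spurious features can be indistinguishable, both for independent vectors (Lin et al., 2022) and for independent graphs (Chen et al., 2023). This leaves a basic question:

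> *Does one graph determine the invariant predictor? If so, how large must the graph be?*

We answer both parts in a nonparametric classification version of their SCM. Once the labels are fixed, two nodes that feed the same label become dependent through their causal features. Their spurious features add no such dependence. We prove that aggregation always leaves this trace. Our contributions are as follows:

1. We show that the invariant predictor is identifiable exactly when some receptive field contains two non-adjacent nodes (Section 2). The proof rests on an inequality that bounds the sensitivity of an aggregator by the dependence it creates.
2. We propose SAS, which needs no environment labels and no model of the spurious mechanism (Section 3). Its worst-case OOD excess risk is $O((\log M/n)^{1/3})$ (Theorem 4.1).
3. We prove a matching lower bound on every bounded-degree graph (Theorem 4.2).

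Comparisons with earlier work and credits for the tools we use are in Appendix A.

## 2 Dissecting Identifiability on a Single Graph

Let $G$ be a graph on $V$ with maximum degree at most $\Delta$. Node $v$ has a feature $X_v$ in a standard Borel space $\mathcal X$ and a label $Y_v\in[K]$, where $K\ge2$. Fix a probability measure $\mu$ on $\mathcal X$ and a constant $B>\log K$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the $L^2$ norm under products of $\mu$, and $\mathbf 1_y$ for a one-hot vector.

### 2.1 A Nonparametric Causal Model on Graphs

**Aggregators.** Each node $v$ has a known *kind* $\kappa_v$ from a finite set. It also has a known *receptive field* $R_v$, a tuple of $r(\kappa_v)\ge1$ distinct nodes within distance $k\ge1$ of $v$. Each kind comes with fixed weights $\alpha_1,\dots,\alpha_r>0$. An *aggregator* of that kind is a measurable map $h$ from $\mathcal X^r$ to the probability simplex, with entries at least $e^{-B}$, of one of two forms:

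- **(S)** $h$ is invariant under permutations of its arguments.
- **(L)** $h(x_1,\dots,x_r)=\mathrm{softmax}\big(\sum_j\alpha_j\psi(x_j)\big)$ for some $\psi:\mathcal X\to\mathbb R^K$.

If $R_v$ is the closed neighborhood and the kind is the degree, (S) covers any encoder followed by any symmetric pooling and any readout. If the weights come from a row of the normalized adjacency power $\tilde A^k$, (L) is the classification version of the label mechanism of Wang et al. (2024), with an arbitrary nonlinear encoder.

**Types.** Each node $w$ has a known *type* $T_w(Y)$, a function of the labels with values in a finite set. The type determines, for each kind, slot and class, how many nodes of that kind and class have $w$ in that slot of their field. An example is the isomorphism class of a labeled ball around $w$, which also determines $(\tilde A^mY)_w$ when the radius is large enough.

**Data generation process.** An unknown measurable map $\phi$ extracts the causal feature $Z_v=\phi(X_v)$. We call a function *causal* if it depends on each feature only through $\phi$. Each node has an unobserved environment $e(v)$. The data are generated in three steps.

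1. The causal features form a Markov random field on $G$. It has causal potentials $J^*_Q$ on the cliques $Q$ of $G$, including singletons, and causal node weights $\nu_{e(v)}$.
2. Given $Z$, the labels are independent and $Y_v\sim p^{\kappa_v}(X_{R_v})$, where each $p^\kappa$ is a causal aggregator.
3. Given $(Z,Y)$, the features are independent, and $X_w$ has law $q_{e(w),T_w(Y)}(x)\,\mu(dx\mid\phi(x)=Z_w)$. Here $\mathbb E_\mu[q_{e,t}\mid\phi]=1$.

We assume that $|J^*_Q|$, $|\log\nu_e|$ and $|\log q_{e,t}|$ are at most $B$. The joint density with respect to $\mu^V$ and counting measure is

$$
P(x,y)\ \propto\ \exp\Big(\sum_Q J^*_Q(x_Q)\Big)\prod_v p^{\kappa_v}_{y_v}(x_{R_v})\prod_w \nu_{e(w)}(x_w)\,q_{e(w),T_w(y)}(x_w). \tag{1}
$$

**Remark.** Step 3 generates the spurious part of $X_w$. Dependence of $q$ on the type gives concept shift, and dependence of $q$ or $\nu$ on the environment gives covariate shift. Spurious features may predict the labels better than causal ones. The potentials allow homophily or heterophily of any bounded strength.

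**OOD error.** Fix a target kind $\kappa$, and put $r=r(\kappa)$ and $p=p^\kappa$. Fix $\Gamma\ge1$. A *test environment* is any law $P'$ of $(x_1,\dots,x_r,y)$ with two properties: the features have density at most $\Gamma$ with respect to $\mu^r$, and $P'(y\mid\phi(x_1),\dots,\phi(x_r))=p_y$. For a simplex-valued predictor $g$, define

$$
\mathrm{Err}(g)=\sup_{P'}\ \mathbb E_{P'}\big[\,|g(x)-\mathbf 1_y|^2-|p(x)-\mathbf 1_y|^2\,\big].
$$

Test environments may reverse spurious correlations and shift the causal features.

**Constants.** Throughout, $c$ and $C$ are positive constants that may change from line to line. They depend only on $\Delta,k,K,B,\Gamma$, the kinds with their weights, and the number of types. They do not depend on $|V|$, $\mathcal X$, $\phi$ or the number of environments.

### 2.2 Why Message Passing Exposes Causal Features

**Definition 2.1.** A node $v$ is *open* if $R_v$ contains two distinct non-adjacent nodes. Let $n$ be the number of open nodes of kind $\kappa$.

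**Theorem 2.2 (Identifiability, proof in Appendix B.2).** If $n\ge1$, any two models on $G$ with the same law of $(X,Y)$ have the same $p^\kappa$ almost everywhere. If $n=0$, there are two single-environment models with the same law of $(X,Y)$ such that every predictor has error at least $c$ in one of them.

**Intuitive illustration.** Suppose that replacing $x$ by $\tilde x$ in one slot of a symmetric aggregator $h$ creates no interaction with the other slots. Then it multiplies each class probability by a factor $A_y$ that does not depend on those slots. By symmetry, the same replacement in a second slot has the same factors. Normalization gives

$$
\sum_y h_y=\sum_y h_yA_y=\sum_y h_yA_y^2=1,\qquad\text{so}\qquad\sum_y h_y(A_y-1)^2=0 .
$$

Thus a change that creates no interaction has no effect on the prediction.

To quantify this, fix an open node $v$ of kind $\kappa$ and non-adjacent nodes $w,w'\in R_v$. Define

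$$
U=\{u:\ w,w'\in R_u\},\qquad D=\bigcup_{u\in U}R_u .
$$

Let $\mathsf E_j$ integrate out $x_j$ under $\mu$. For a family $h=(h^{\kappa'})_{\kappa'}$ of aggregators, the *interaction* $I_h=(I_h^y)_{y\in[K]^U}$ is the function on $\mathcal X^D$ given by

$$
I_h^y=(1-\mathsf E_w)(1-\mathsf E_{w'})\sum_{u\in U}\log h^{\kappa_u}_{y_u}(x_{R_u}).
$$

We write $I_*$ for the interaction of the true family.

A *coupling* $\gamma$ is the law of an exchangeable pair $(x,\tilde x)$ with marginals $\mu$. For a function $f$ of several features, put

$$
\mathcal E_{\gamma,j}(f)=\tfrac12\,\mathbb E\,\big|f(\dots,\tilde x_j,\dots)-f(\dots,x_j,\dots)\big|^2,
$$

where $(x_j,\tilde x_j)\sim\gamma$ and the other features are independent with law $\mu$. The coupling $\gamma_\phi$ draws $\tilde x$ from $\mu$ conditionally on $\phi(\tilde x)=\phi(x)$. It resamples the spurious part of a feature.

**Lemma 2.3 (Sensitivity forces interaction, proof in Appendix B.1).** For every family $h$ of aggregators and every coupling $\gamma$,

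$$
\sum_{j=1}^r\mathcal E_{\gamma,j}(h^\kappa)\le C\,\mathcal E_{\gamma,w}(I_h)^{1/2}.
$$

The true interaction is causal. Hence any aggregator family that nearly reproduces it must nearly ignore the spurious features.

## 3 The Proposed Method

The learner observes $(G,X,Y)$ once, knows $\mu$, and has $n\ge1$. It has a class $\mathcal H$ of $M\ge2$ hypotheses. A hypothesis $h$ consists of aggregators $h^{\kappa'}$ and clique potentials $J_Q^h$ bounded by $B$. We assume that some $h_0\in\mathcal H$ is within $1/n$ of the true aggregators and potentials in the supremum norm. Hypotheses say nothing about $\nu$, $q$ or the environments.

The learner also has an ordering of $V$ along which the environment changes at most $\beta$ times. With one environment, $\beta=0$. On a connected graph, the depth-first order allows $\beta$ to be twice the number of edges between environments. Indeed, consecutive nodes are joined by disjoint segments of a walk that uses each edge at most twice.

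For a confidence level $\delta\in(0,1)$, set

$$
\eta^2=\frac{\log(M/\delta)+\beta}{n}.
$$

### 3.1 Same-Type Swapping

**Anchors.** For each open node $v$ of kind $\kappa$, fix $w,w',U,D$ as in Section 2.2. Its *motif* is the isomorphism class of $(v,w,w',(\kappa_u,R_u)_{u\in U})$. There are at most $C$ motifs. Keep the nodes with the most frequent motif, and greedily select among them *anchors* at mutual distance greater than $8k$. There are at least $cn$ anchors. We identify their *blocks* $D$ with one template, so that $I_h$ is the same function for every anchor.

**Pairs.** The *signature* of an anchor is $(T_w(Y),Y_U)$. Within each signature, sort the anchors by the position of $w$ in the ordering. Pair the first with the second, the third with the fourth, and so on.

For a pair $\mathsf p$ with distinguished nodes $w$ and $\bar w$, let $x^{\mathsf p}$ be $x$ with $x_w$ and $x_{\bar w}$ exchanged. With $\sigma$ the sigmoid, define

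$$
H_h(x)=\sum_QJ_Q^h(x_Q)+\sum_u\log h^{\kappa_u}_{Y_u}(x_{R_u}),\qquad S^h_{\mathsf p}(x)=H_h(x)-H_h(x^{\mathsf p}),
$$

$$
\mathcal L(h)=-\sum_{\mathsf p}\log\sigma\big(S^h_{\mathsf p}(X)\big).
$$

This loss asks the model to recognize which of the two assignments is real. If $w$ and $\bar w$ share an environment, the unknown factors $\nu q$ cancel from the odds. We retain

$$
\widehat{\mathcal H}=\Big\{h\in\mathcal H:\ \mathcal L(h)\le\min_{h'\in\mathcal H}\mathcal L(h')+C_1n\eta^2\Big\}.
$$

### 3.2 Interaction-Guided Smoothing

A retained hypothesis can still use spurious features weakly, and a test environment can exploit that use. We therefore smooth it along every coupling that barely changes its interaction. Let

$$
\mathcal N(h)=\{\gamma:\ \mathcal E_{\gamma,w}(I_h)\le C_2\eta^2\}.
$$

Let $\tilde h$ minimize the following convex objective over simplex-valued $g$:

$$
\|g-h^\kappa\|^2+\eta^{-2/3}\sup_{\gamma\in\mathcal N(h)}\sum_{j=1}^r\mathcal E_{\gamma,j}(g). \tag{2}
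$$

The function $\tilde h$ does not depend on $(X,Y)$. The constants $C_1$ and $C_2$ are fixed in Appendix B.4.

**Lemma 3.1 (Smoothing costs little, proof in Appendix B.3).** The minimum in (2) is attained and is at most $C\eta^{2/3}$.

**Output.** Among $\{\tilde h:h\in\widehat{\mathcal H}\}$, SAS returns the predictor $\hat g$ that minimizes $\widehat R(g)$, the average of $|g(X_{R_v})-\mathbf 1_{Y_v}|^2$ over the anchors.

## 4 Theoretical Justification: Matching OOD Error Bounds

**Theorem 4.1 (Upper bound, proof in Appendix B.5).** With probability at least $1-3\delta$,

$$
\mathrm{Err}(\hat g)\le C\left(\frac{\log(M/\delta)+\beta}{n}\right)^{1/3}.
$$

**Theorem 4.2 (Lower bound, proof in Appendix B.6).** Fix any graph, kinds, fields and types as in Section 2.1, and any $M\ge4$. There are a finite space $\mathcal X$, a measure $\mu$ and $M$ single-environment models with the following property. Every learner, even one given the list of models, outputs in one of them a predictor with

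$$
\mathrm{Err}\ge c\,\min\Big\{1,\Big(\frac{\log M}{n}\Big)^{1/3}\Big\}
$$

with probability at least $1/4$. For $n=0$, the minimum is read as $1$.

We draw four conclusions.

**(a) The rate is exact.** For $\beta=O(\log M)$, the bounds match up to constants. The effective sample size is the number of open nodes. The theorem applies with one environment, where the VREx and CIA penalties have nothing to compare.

**(b) Parametric networks are covered.** Suppose that the hypotheses depend in a Lipschitz way on $d$ bounded parameters and contain the truth. A $1/n$-net has $\log M=O(d\log n)$, so one environment gives error $O((d\log n/n)^{1/3})$.

**(c) The cube root has a simple source.** Take a causal signal of size $\tau$ and contaminate it with a spurious signal of size $\tau^2$. Ignoring the signal costs $\tau^2$ in risk, and so does keeping the contamination. The contamination changes the interaction by only $\tau^3$, so detecting it takes $n\gtrsim\tau^{-6}$.

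**(d) Neither structural assumption can simply be dropped.** If aggregators may read a single slot, the model contains the case $R_v=\{v\}$. If the causal features may interact arbitrarily inside receptive fields, the model contains the case in which every field is a clique. In both cases $n=0$, and Theorem 4.2 rules out learning.

## 5 Conclusion

Aggregation makes the causes of a label interact once the label is known. On a graph with open nodes, this interaction can replace environment labels and environment diversity. It identifies the invariant predictor under arbitrary nonlinear mixing, at the optimal rate $(\log M/n)^{1/3}$. This also gives a provable role to the neighboring label distributions used by Wang et al. (2024): matching on them cancels the spurious mechanism.

# Appendix

## A Additional Related Works

**Invariant learning without environment labels.** EERM (Q. Wu et al., 2022) generates environments, and its guarantee assumes enough heterogeneity among them. IENE (arXiv:2406.00764) and a method for heterophilic graphs (arXiv:2408.09490) infer environments under conditions modeled on those of Lin et al. (2022). Chen et al. (2023) assume sufficient and consistent variation across environments. The counterexamples of Lin et al. and Chen et al. have one causal unit per label, which corresponds to $n=0$. Qiu et al. (2026) assume that spurious features are independent of the label given the causal ones, which excludes label-dependent $q$. Zhou et al. (2026) obtain minimax rates for linear Gaussian models with several labeled environments. We know of no earlier minimax rate for invariant learning from one graph without environment labels.

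**Identification from dependence.** Maier et al. (2013) and Arbour et al. (2016) orient causal relations between observed relational variables using asymmetries of dependence. Bramoullé et al. (2009) use intransitive triads to identify linear peer effects. The closest work in technique is that of Morioka and Hyvärinen (2024), who recover nonlinearly mixed latent variables from pairwise interactions by a shuffling contrast. They assume independent replicates, smooth invertible mixing and nondegenerate interactions, and they prove consistency. Here the required nondegeneracy follows from aggregation, by Lemma 2.3.

**Tools.** Cancelling a nuisance by conditioning on an unordered pair is classical (Liang and Qin, 2000), as are conditionally independent blocks in a Markov field (Besag, 1974). The illustration in Section 2.2 is related to the cut-and-paste lemma of Bar-Yossef et al. (2004). Combining duality with a Markov resolvent, as in Appendix B.3, follows an idea of Ball (1992).

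## B Proofs of the Theoretical Results

Let $\mathsf E_j^\phi$ denote conditional expectation given $\phi(x_j)$ in slot $j$. Then $\mathcal E_{\gamma_\phi,j}(f)=\|(1-\mathsf E^\phi_j)f\|^2$. For $g$ on $\mathcal X^r$, let $\bar g=\mathsf E_1^\phi\cdots\mathsf E_r^\phi g$, which is causal. These orthogonal projections commute, so

$$
\|g-\bar g\|^2\le\sum_j\mathcal E_{\gamma_\phi,j}(g). \tag{3}
$$

### B.1 Proof of Lemma 2.3

Put $\varepsilon^2=\mathcal E_{\gamma,w}(I_h)$. Since $I_h$ is bounded, $\varepsilon\le C$. Give each $j\in D$ an independent pair $\omega_j=(x_j,\tilde x_j)\sim\gamma$. In this proof, $\|\cdot\|$ is the $L^2$ norm over all these pairs. Let $d_jf$ be the change in $f$ when $x_j$ is replaced by $\tilde x_j$.

For $u\in U$, write $h^u=h^{\kappa_u}(x_{R_u})$ and $\ell^u=(\log h^u_y-\log h^u_K)_{y\in[K]}$. Then $\log h_K^u=-\Lambda(\ell^u)$, where $\Lambda(\ell)=\log\sum_ye^{\ell_y}$. Put $F^y=\sum_{u\in U}\log h^u_{y_u}$. Since $d_w\mathsf E_w=0$, and similarly for $w'$, every $y\in[K]^U$ satisfies

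$$
\|(1-\mathsf E_{w'})d_wF^y\|\le\sqrt2\,\varepsilon,\qquad\|d_{w'}d_wF^y\|\le2\sqrt2\,\varepsilon. \tag{4}
$$

**Step 1: all slots move the logits in the same way.** We claim that for each $u\in U$ there are a bounded map $b^u:\mathcal X^2\to\mathbb R^K$, with last coordinate zero, and constants $a_j^u\in[c,C]$ such that

$$
\|d_j\ell^u-a_j^u\,b^u(\omega_j)\|\le C\varepsilon\qquad\text{for all }j\in R_u. \tag{5}
$$

For form (L), subtract from $\psi$ its last coordinate. Then (5) holds with zero error for $b^u(x,\tilde x)=\psi(\tilde x)-\psi(x)$, with the weights as the $a_j^u$. The map $b^u$ is bounded because $\ell^u$ is.

For form (S), subtract the first inequality of (4) for two label vectors that differ only at $u$. This gives $\|(1-\mathsf E_{w'})d_w\ell^u\|\le C\varepsilon$. By symmetry, the same holds with any $j\in R_u\setminus\{w\}$ in place of $w'$. Put $b^u(\omega_w)=\mathbb E[d_w\ell^u\mid\omega_w]$. The Efron–Stein inequality, conditionally on $\omega_w$, gives

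$$
\|d_w\ell^u-b^u(\omega_w)\|^2\le\sum_{j\in R_u\setminus\{w\}}\|(1-\mathsf E_j)d_w\ell^u\|^2\le C\varepsilon^2 .
$$

By symmetry, the same map $b^u$ works in every slot, with $a_j^u=1$.

**Step 2: the interaction is a sum of covariances.** Write $b=a_w^ub^u(\omega_w)$ and $b'=a_{w'}^ub^u(\omega_{w'})$. Consider $\ell^u$ after replacing $x_w$, $x_{w'}$, or both. By (5), these three values equal $\ell^u+b$, $\ell^u+b'$ and $\ell^u+b+b'$, up to errors of norm $C\varepsilon$. For the last value we use that $\tilde x_{w'}$ has law $\mu$ and is independent of the other pairs.

The function $\Lambda$ is Lipschitz. The second inequality of (4), with $y=(K,\dots,K)$, therefore gives $\|\Xi\|\le C\varepsilon$, where

$$
\begin{aligned}
\Xi&=\sum_{u\in U}\big[\Lambda(\ell^u+b+b')-\Lambda(\ell^u+b)-\Lambda(\ell^u+b')+\Lambda(\ell^u)\big]\\
&=\sum_{u\in U}\int_0^1\!\!\int_0^1\sum_{i<i'}\pi_i\pi_{i'}(b_i-b_{i'})(b'_i-b'_{i'})\,ds\,ds'.
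\end{aligned}
$$

Here $\pi=\mathrm{softmax}(\ell^u+sb+s'b')$, and its entries are at least $c$.

**Step 3: the covariances cannot cancel.** Partition the pairs $\omega$ into at most $(K!)^{|U|}$ cells according to the orderings of the coordinates of $b^u(\omega)$ for all $u\in U$, breaking ties by index. Put $o(\omega)=\max_ib^v_i(\omega)-\min_ib_i^v(\omega)$.

If $\omega_w$ and $\omega_{w'}$ lie in the same cell, every summand of $\Xi$ is nonnegative. Keeping the summand with $u=v$ and the two extreme coordinates gives $\Xi\ge c\,o(\omega_w)\,o(\omega_{w'})$. By independence and Cauchy–Schwarz,

$$
C\varepsilon^2\ge\sum_{\text{cells }A}\big(\mathbb E[o^2;A]\big)^2\ge (K!)^{-|U|}\big(\mathbb E\,o^2\big)^2 .
$$

The last coordinate of $b^v$ is zero, so $\mathbb E|b^v|^2\le K\,\mathbb E\,o^2\le C\varepsilon$. By (5), $\|d_j\ell^v\|^2\le C(\varepsilon+\varepsilon^2)\le C\varepsilon$ for every $j\in R_v$. Since softmax is Lipschitz, the lemma follows. ∎

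### B.2 Proof of Theorem 2.2

Suppose $n\ge1$. Apply $(1-\mathsf E_w)(1-\mathsf E_{w'})$ to the logarithm of (1). This removes every term that does not involve both $x_w$ and $x_{w'}$. No clique contains both nodes, so the result is $I_*^{y_U}$. Thus the law of $(X,Y)$ determines $I_*$.

Take two models with the same law, with extractors $\phi,\phi'$ and target mechanisms $p,p'$. Their common interaction is causal for both extractors. By Lemma 2.3 and (3), both $p$ and $p'$ are almost everywhere causal for both extractors. Hence $p-p'$, evaluated at $X_{R_v}$, is orthogonal to both residuals:

$$
\mathbb E\langle\mathbf 1_{Y_v}-p,\ p-p'\rangle=0=\mathbb E\langle\mathbf 1_{Y_v}-p',\ p-p'\rangle .
$$

Subtracting gives $\mathbb E|p-p'|^2=0$. The law of $X_{R_v}$ is equivalent to $\mu^r$, so $p=p'$ almost everywhere.

For $n=0$, the models of Appendix B.6 all have the same law by (9). Step 3 there, with $m=m_0$, gives the claimed separation. ∎

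### B.3 Proof of Lemma 3.1

Put $T=\eta^{-2/3}$. The simplex-valued functions form a weakly compact convex subset of $L^2$. The set $\mathcal N(h)$ is convex and contains the identity coupling. For fixed $\gamma$, the objective is convex and weakly lower semicontinuous in $g$. It is affine in $\gamma$. Under these conditions, Fan's (1953) minimax theorem says that $\min_g\sup_\gamma=\sup_\gamma\min_g$, with the minimum attained. It therefore suffices to bound the minimum for each fixed $\gamma\in\mathcal N(h)$.

Let $Nf(x)=\mathbb E_\gamma[f(\tilde x)\mid x]$ and $L=1-N$. Then $N$ is a self-adjoint Markov operator, $L\succeq0$, and $\mathcal E_{\gamma,j}(f)=\langle f,L_jf\rangle$, where the subscript indicates the slot. Take

$$
g=\Big(1+T\sum_jL_j\Big)^{-1}h^\kappa=\frac1{1+Tr}\sum_{i\ge0}\Big(\frac{Tr}{1+Tr}\Big)^i\Big(\frac1r\sum_jN_j\Big)^ih^\kappa .
$$

This is an average of values of $h^\kappa$, so it is simplex-valued. With $\varphi(t)=t/(1+t)$, its objective value is

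$$
\Big\langle h^\kappa,\ \varphi\Big(T\sum_jL_j\Big)h^\kappa\Big\rangle\le\sum_j\big\langle h^\kappa,\varphi(TL_j)h^\kappa\big\rangle .
$$

The inequality holds because the $L_j$ commute and $\varphi$ is subadditive on $[0,\infty)$.

Now $\varphi(TL)=1-(1+TL)^{-1}$. The operator $(1+TL)^{-1}$ belongs to the coupling $\gamma'$ that runs the reversible chain $N$ for a geometric number of steps. So the last sum equals $\sum_j\mathcal E_{\gamma',j}(h^\kappa)$. By Lemma 2.3 and $\varphi(t)\le t$,

$$
\sum_j\mathcal E_{\gamma',j}(h^\kappa)\le C\,\mathcal E_{\gamma',w}(I_h)^{1/2}\le C\big(T\,\mathcal E_{\gamma,w}(I_h)\big)^{1/2}\le C\sqrt T\,\eta=C\eta^{2/3}.\qquad∎
$$

### B.4 Guarantee for the Swap Test

Since $\mathrm{Err}\le2$ always, we may assume in Theorem 4.1 that $\eta$ is below a small constant.

Let $\mathcal F$ be generated by $Y$ and the features outside all anchor blocks. Each block lies within distance $3k$ of its anchor, so distinct blocks are more than $2k$ apart. For fixed $y$, each factor of (1) thus touches at most one block, and each block touches at most $C$ factors. It follows that

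$$
\text{given }\mathcal F,\text{ the blocks are independent and have densities in }[c,C]\text{ with respect to }\mu^D. \tag{6}
$$

**Lemma B.1.** For suitable $C_1$ and $C_2$, with probability at least $1-2\delta$, we have $h_0\in\widehat{\mathcal H}$ and $\gamma_\phi\in\mathcal N(h)$ for every $h\in\widehat{\mathcal H}$.

*Proof.* Call a pair *good* if $e(w)=e(\bar w)$. Pairs with the same signature span disjoint intervals of the ordering, and there are at most $C$ signatures. So at most $C\beta$ pairs are not good, and at most $C$ anchors are unpaired.

The sets $U$ of different anchors are disjoint. Given $Z$, their label vectors are independent, and each value has probability at least $c$. By Hoeffding's inequality and the smallness of $\eta$, with probability at least $1-\delta$ every $y\in[K]^U$ is the label vector of at least $cn$ good pairs.

Condition on $\mathcal F$, which fixes the pairs. Each score $S^h_{\mathsf p}$ is bounded by $C$ and depends only on the two blocks of $\mathsf p$. Let $S^*_{\mathsf p}$ and $\mathcal L(*)$ be the score and loss of the true aggregators and potentials.

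For a good pair, let $f$ be the conditional density of its two blocks. The factors $\nu q$ at $w$ and $\bar w$ are the same function, so (1) gives $f(x)/f(x^{\mathsf p})=e^{S_{\mathsf p}^*(x)}$. Equivalently, $f=f^+\sigma(S^*_{\mathsf p})$, where $f^+(x)=f(x)+f(x^{\mathsf p})$. Scores change sign under the swap, while $f^+$ is unchanged. Dropping the subscript, we obtain

$$
\begin{aligned}
\mathbb E\Big[\sqrt{\sigma(S^h)/\sigma(S^*)}\ \Big|\ \mathcal F\Big]
&=\frac12\int f^+\Big[\sqrt{\sigma(S^h)\sigma(S^*)}+\sqrt{\sigma(-S^h)\sigma(-S^*)}\Big]\\
&\le1-c\,\|S^h-S^*\|^2 .
\end{aligned}
$$

The inequality uses $\int f^+=2$, $f^+\ge c$ and the boundedness of the scores.

Multiply over the good pairs using (6), then apply Markov's inequality and a union bound over $\mathcal H$. Each remaining pair changes the loss by at most $C$. With probability at least $1-\delta$, every $h\in\mathcal H$ therefore satisfies

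$$
\mathcal L(h)-\mathcal L(*)\ge c\sum_{\mathsf p\text{ good}}\|S^h_{\mathsf p}-S^*_{\mathsf p}\|^2-Cn\eta^2. \tag{7}
$$

Also $\mathcal L(h_0)\le\mathcal L(*)+C$, since $h_0$ is within $1/n$ of the truth. Hence $h_0\in\widehat{\mathcal H}$ for a large enough $C_1$. For every $h\in\widehat{\mathcal H}$, the sum in (7) is then at most $Cn\eta^2$.

Now apply the orthogonal projection $(1-\mathsf E_w)(1-\mathsf E_{w'})$ to $S^h_{\mathsf p}$, where $w$ and $w'$ belong to the first block of the pair. In $H_h(x^{\mathsf p})$, the variable $x_w$ sits at $\bar w$ and shares no term with $x_{w'}$. In $H_h(x)$, the terms containing both variables are the label terms indexed by $U$. The projection is therefore $I_h^{Y_U}$, and

$$
\|S^h_{\mathsf p}-S^*_{\mathsf p}\|\ge\|I_h^{Y_U}-I_*^{Y_U}\| .
$$

Every label vector occurs in at least $cn$ good pairs, so $\|I_h-I_*\|^2\le C_2\eta^2$ for a suitable $C_2$. Finally, $I_*$ is causal, which gives

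$$
\mathcal E_{\gamma_\phi,w}(I_h)=\|(1-\mathsf E_w^\phi)(I_h-I_*)\|^2\le C_2\eta^2.\qquad∎
$$

### B.5 Proof of Theorem 4.1

Work on the event of Lemma B.1, and put $\rho=\eta^{2/3}$. Lemma 3.1 and (3) show that every candidate $g=\tilde h$ with $h\in\widehat{\mathcal H}$ satisfies

$$
\|g-h^\kappa\|^2\le C\rho,\qquad\|g-\bar g\|\le C\rho. \tag{8}
$$

In particular, $g_0=\tilde h_0$ is a candidate, and $\|\bar g_0-p\|^2\le\|g_0-p\|^2\le C\rho$.

Let $\widehat{\mathbb E}$ denote the average over anchors. We have

$$
\widehat R(g)-\widehat R(p)=\big[\widehat R(g)-\widehat R(\bar g)\big]+\widehat{\mathbb E}|\bar g-p|^2-2\,\widehat{\mathbb E}\langle\mathbf 1_Y-p,\ \bar g-p\rangle,
$$

and the bracket is at most $C\,\widehat{\mathbb E}|g-\bar g|$ in absolute value.

The $M$ functions $\tilde h$ are deterministic. By Hoeffding's inequality and a union bound, with probability at least $1-\delta$ all of them satisfy the following:

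- $\widehat{\mathbb E}|g-\bar g|\le C\|g-\bar g\|+C\eta$.
- $c\|\bar g-p\|^2-C\eta\le\widehat{\mathbb E}|\bar g-p|^2\le C\|\bar g-p\|^2+C\eta$.
- $|\widehat{\mathbb E}\langle\mathbf 1_Y-p,\bar g-p\rangle|\le C\eta$.

For the first two bounds, condition on $\mathcal F$ and use (6). For the third, condition on $Z$. The summands are then independent and centered, because $\bar g$ and $p$ are causal.

Write $\bar{\hat g}$ for the causal projection of $\hat g$. Combining these bounds with (8) and $\eta\le\rho$ gives

$$
c\|\bar{\hat g}-p\|^2-C\rho\le\widehat R(\hat g)-\widehat R(p)\le\widehat R(g_0)-\widehat R(p)\le C\rho .
$$

Now take any test environment and any predictor $g$. Replacing $g$ by $\bar g$ changes the risk by at most $C\Gamma\|g-\bar g\|$. Since $\bar g$ is causal, its excess risk is $\mathbb E_{P'}|\bar g-p|^2\le\Gamma\|\bar g-p\|^2$. Applying this to $\hat g$ yields $\mathrm{Err}(\hat g)\le C\rho$. ∎

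### B.6 Proof of Theorem 4.2

Let $m\ge m_0$ be an integer, where $m_0$ is a large constant, and put $\tau=2\pi/m$.

**Step 1: the models.** A feature is $x=(\theta,s)$, where $\theta$ is a multiple of $\tau$ modulo $2\pi$ and $s\in\{0,1\}^M$. Under $\mu$, $\theta$ is uniform and the $s_a$ are Bernoulli$(1/4)$, all independent. Model $a\in[M]$ uses

$$
\phi_a(x)=\theta+\tau s_a\pmod{2\pi}.
$$

Under $\mu$, this variable is uniform and independent of $s$.

Nodes of other kinds have uniform labels. For kind $\kappa$, put $\chi_y=\mathbb I\{y=1\}-1/K$ and define

$$
\ell^a=\tau\sum_j\alpha_j\cos\phi_a(x_j),\qquad\Psi(\ell)=\frac1K\sum_ye^{\chi_y\ell},\qquad p^a_y=\frac{e^{\chi_y\ell^a}}{K\,\Psi(\ell^a)} .
$$

This aggregator has form (L), and also form (S) when the weights are equal. Write $\ell_v^a$ for $\ell^a$ evaluated on $R_v$. If $v$ has kind $\kappa$ and is not open, then $R_v$ is a clique, and we add $\log\Psi(\ell^a_v)$ to its potential. There are no other potentials, and $\nu=1$.

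Let $t_w(y)$ be the sum of $\alpha_j\chi_{y_v}$ over the pairs $(v,j)$ such that $v$ has kind $\kappa$ and $w$ fills slot $j$ of $R_v$. It is bounded and is determined by $T_w(y)$. Put $F_t(z)=e^{t\tau\cos z}$, and let $W_t$ solve

$$
\tfrac34W_t(z)+\tfrac14W_t(z-\tau)=F_t(z).
$$

The operator on the left fixes constants. By the Neumann series, its inverse has norm at most $2$ in the supremum norm. So $|W_t-1|\le C\tau$. Define the spurious channel by

$$
q^a_t(x)=W_t(\theta)/F_t(\phi_a(x)).
$$

The equation for $W_t$ says exactly that $\mathbb E_\mu[q_t^a\mid\phi_a]=1$. All bounds of Section 2.1 hold once $m_0$ is large.

The numerators of the label probabilities multiply to $\prod_wF_{t_w}(\phi_a(x_w))$, which cancels the denominators of the channels. The potentials cancel $\Psi$ at the nodes that are not open. Thus (1) becomes

$$
P_a(x,y)\ \propto\ \prod_wW_{t_w(y)}(\theta_w)\prod_{v\text{ open of kind }\kappa}\Psi(\ell_v^a)^{-1}. \tag{9}
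$$

**Step 2: the laws are close.** We have $\Psi(0)=1$, $\Psi'(0)=0$, $|\ell^a|\le C\tau$ and $|\ell^a-\ell^b|\le C\tau^2$. Hence $f=\log(P_a/P_b)$ is a constant plus $n$ terms, each of size at most $C\tau^3$. Each term involves at most $C$ sites $(x_w,y_w)$, and each site occurs in at most $C$ terms.

For $\lambda\in[0,1]$, let $P^\lambda\propto P_a^\lambda P_b^{1-\lambda}$. By (9), the conditional law of one site under $P^\lambda$ depends on at most $C$ other sites. It is also within total variation $C\tau$ of $\mu$ times the uniform law. The Dobrushin matrix records the largest total variation change in one site's conditional law caused by changing one other site. Its row sums are thus at most $C\tau\le1/2$.

We use the Poincaré inequality of L. Wu (2006): if the Dobrushin matrix has spectral radius $\varrho<1$, then

$$
(1-\varrho)\,\mathrm{Var}(f)\le\sum_w\mathbb E\,\mathrm{Var}(f\mid\text{all sites except }w).
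$$

It gives $\mathrm{Var}_{P^\lambda}(f)\le Cn\tau^6$. The function $\Phi(\lambda)=\log\mathbb E_{P_b}e^{\lambda f}$ vanishes at $0$ and $1$, and $\Phi''(\lambda)=\mathrm{Var}_{P^\lambda}(f)$. Therefore

$$
\mathrm{KL}(P_a\,\|\,P_b)=\Phi'(1)=\int_0^1\lambda\,\Phi''(\lambda)\,d\lambda\le Cn\tau^6. \tag{10}
$$

**Step 3: no predictor is good in two models.** Fix a predictor $g$ and put $u=g_1-g_2$. In model $a$, let $\zeta=-\mathrm{sign}(u-\bar u)$. Consider the test environment with $x\sim\mu^r$ and label law

$$
p^a(x)+\frac{\zeta(x)-\bar\zeta(x)}{4K}\,(\mathbf 1_1-\mathbf 1_2).
$$

It is valid because $p^a_y\ge1/(2K)$ and $\zeta-\bar\zeta$ has mean zero given the causal features. Computing its excess risk gives

$$
\mathrm{Err}_a(g)\ge\|g-p^a\|^2+\frac1{2K}\,\mathbb E_\mu|u-\bar u|. \tag{11}
$$

Suppose that $\mathrm{Err}_a(g)\le\epsilon\tau^2$ for a small constant $\epsilon$. Write $x_1=(\theta,s)$ and define, under $\mu^r$,

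$$
\xi(s)=\mathbb E[u\,e^{\mathrm i\theta}\mid s],\qquad A_a=\mathbb E\big[u\,e^{\mathrm i\phi_a(x_1)}\big].
$$

The causal features are independent of $s$, so $\mathbb E[\bar u\,e^{\mathrm i\theta}\mid s]=A_ae^{-\mathrm i\tau s_a}$. By (11),

$$
\mathbb E\,\big|\xi(s)-A_ae^{-\mathrm i\tau s_a}\big|\le2K\epsilon\tau^2. \tag{12}
$$

Moreover, $p^a_1-p^a_2=\ell^a/K+O(\tau^2)$ and $\mathbb E[\ell^ae^{\mathrm i\phi_a(x_1)}]=\alpha_1\tau/2$. Using (11) again,

$$
|A_a|\ge\frac{\alpha_1\tau}{2K}-C\tau^2-\sqrt{2\epsilon}\,\tau\ge c\tau .
$$

If also $\mathrm{Err}_b(g)\le\epsilon\tau^2$ for some $b\ne a$, then (12) for the two models gives

$$
\mathbb E\,\big|A_ae^{-\mathrm i\tau s_a}-A_be^{-\mathrm i\tau s_b}\big|\le4K\epsilon\tau^2 .
$$

Given $s_b$, the bit $s_a$ takes each value with probability at least $1/4$. So the left side is at least $\frac14|A_a|\,|1-e^{-\mathrm i\tau}|\ge c\tau^2$. This is a contradiction when $\epsilon$ is small enough.

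**Step 4: testing.** Take the smallest $m\ge m_0$ for which the bound in (10) is at most $\frac14\log M$. Then $\tau^2\ge c\min\{1,(\log M/n)^{1/3}\}$.

By Step 3, a predictor with error at most $\epsilon\tau^2$ identifies the model. By Fano's inequality, every rule for identifying a uniformly chosen model fails with probability at least

$$
1-\frac{\frac14\log M+\log2}{\log M}\ge\frac14 .
$$

In some model, the learner's error therefore exceeds $\epsilon\tau^2$ with probability at least $1/4$. ∎

## C Limitations

The guarantees are statistical. We do not give a polynomial-time implementation of SAS, and the constants can grow at least exponentially with the size of the receptive fields. The rates need bounded log-density ratios with respect to a known reference measure, so the real-valued Gaussian SCM of Wang et al. (2024) is not literally a special case. Label mechanisms must have form (S) or (L), and general nonlinear multi-layer mechanisms remain open. The lower bound matches the dependence on $n$ and $M$, but we do not claim that the dependence on $\beta$ is optimal.
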